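\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\def\E{\mathbb{E}}
\def\A{\mathrm{A}}

\title{A Short Proof and a Sharp Correction of a Bound \\ for Substitution Rates Estimated from Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee of Rathore and Kashyap for estimating a substitution rate from nucleotide counts in noisy reads. We give a short proof, from Hoeffding's lemma alone, of a closed-form concentration bound for their estimator. Their theorem is false as printed. Our bound implies it for all parameter values once one constant is multiplied by $\sqrt2$, and no smaller factor works. With $N$ reads from each of two genomes of length $G$, the printed statement is valid for all values of the other parameters exactly when $N/G\ge 3-2\sqrt2$.
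\end{abstract}

\section{Introduction}
The substitution rate between two genomes measures how far they have diverged. Alignment-free methods estimate it from $k$-mer statistics. This was done by sketching in \cite{mash}, analyzed for sequences without repeats in \cite{blanca}, and extended to repetitive sequences in \cite{wu}. Hera et al.\ \cite{hera} used the count of a single nucleotide as one of their statistics. Rathore and Kashyap \cite{RK} carried that idea over to noisy, unassembled reads. Their main result, \cite[Theorem~1]{RK}, bounds the probability that the resulting estimator has a large relative error.

The argument in \cite{RK}, which is the only one we know of, conditions on two auxiliary events, uses Hoeffding's inequality once and McDiarmid's twice, and bounds the random denominator of the estimator separately. Our proof needs no auxiliary events and no bound on the denominator. The estimator corresponds to the zero of a random affine function, and a single exponential moment bound determines the sign of that function at two points.

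The theorem cannot be proved exactly as printed. The first step of its proof replaces a random count by its mean, and we show by counterexample that the statement itself fails. The short proof gives the theorem for all parameters with $\sqrt{C_2/N}$ in place of $\sqrt{C_2/(2N)}$, and gives it unchanged when $N\ge(1-4p/3)^4G/4$. In both cases the conclusion is stronger than the printed one. A separate argument, not needed for that proof, finds the exact range of $N/G$ in which the printed statement holds.

The tools are classical. Studying a ratio $V/U$ through $V-rU$ is Fieller's method \cite{fieller}; see also \cite{luxburg}. Trapping an estimator by the signs of an estimating function at two fixed points is standard, as in \cite[Section~2]{catoni}. Applying Hoeffding's lemma conditionally is the device behind the Hoeffding--Azuma inequality \cite{hoeffding,azuma}. Finite-sample bounds for ratios of i.i.d.\ means appear in \cite{derumigny}.

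Section~\ref{sec:prelims} describes the model and the claim of \cite{RK}, and Section~\ref{sec:est} rewrites the estimator. The short proof is in Section~\ref{sec:analysis}. Section~\ref{sec:sharp} gives the counterexamples and the exact threshold, and Section~\ref{sec:conc} concludes.

\section{Notation and Preliminaries}\label{sec:prelims}
We work in the model of \cite{RK}. A substitution channel of rate $q$ acts independently on each letter of a string over $\{\A,\mathrm C,\mathrm G,\mathrm T\}$, turning it into each of the other three letters with probability $q/3$. A fixed circular string $x$ of length $G$ is sent through the channel of rate $p$ to give $y$. A read is a length-$L$ substring with a uniform starting position, sent through the channel of rate $s$. We observe $N$ reads of $x$ and $N$ reads of $y$, and these $2N$ reads are independent given $y$. Throughout, $0<p<3/4$, $0\le s<3/4$ and $\epsilon>0$.

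The letter $\A$ occurs $f_\A$ times in $x$ and $f'_\A$ times in $y$. It occurs $h_\A$ times in the reads of $x$ and $h'_\A$ times in the reads of $y$.

\subsection{Problem Statement}
The estimator of \cite{RK} is
\begin{equation}\label{eq:phat}
\widehat p=\frac{3(h'_\A-h_\A)}{NL-4h_\A}.
\end{equation}
We count a zero denominator as a failure of the event $|\widehat p-p|\le\epsilon p$. For $C_1,C_2,C_3>0$ and $\kappa\ge1$, consider the hypothesis
\begin{align}
\Big|\frac{f_\A}{G}-\frac14\Big|\ge{}&\frac{3}{4p\epsilon}\bigg(\kappa\sqrt{\frac{C_2}{2N}}+\sqrt{\frac{C_1}{2G}}\bigg)\notag\\
&+\sqrt{\frac{C_3}{2N}}+\Big|\frac{4s}{3}\frac{f_\A}{G}-\frac s3\Big|\label{eq:hyp}
\end{align}
and the conclusion
\begin{equation}\label{eq:concl}
\Pr(|\widehat p-p|\le\epsilon p)\ge1-2e^{-C_1}-2e^{-C_2}-2e^{-C_3}.
\end{equation}
Theorem~1 of \cite{RK} asserts that \eqref{eq:hyp} with $\kappa=1$ implies \eqref{eq:concl}.

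\subsection{Probability Inequalities}
\subsubsection{Hoeffding's Lemma \cite{hoeffding}}
If $S$ is a sum of independent random variables lying in intervals of lengths $\ell_1,\dots,\ell_n$, then for all real $\lambda$,
\[
\E e^{\lambda(S-\E S)}\le \exp\Big(\frac{\lambda^2}{8}\sum_i\ell_i^2\Big).
\]

\subsubsection{The Berry--Esseen Inequality \cite[Section XVI.5]{feller}}
Let $S$ have variance $v>0$ and be a sum of independent random variables, each within $b$ of its mean. Then the distribution function of $S$ differs from that of $\mathcal N(\E S,v)$ by at most an absolute constant times $b/\sqrt v$. We use this only for the counterexamples.

\section{The Estimator as the Zero of an Affine Function}\label{sec:est}
Put
\[
\alpha=1-\frac{4p}3,\quad \beta=1-\frac{4s}3,\quad \eta=\frac{4p\epsilon}3,\quad d=\frac{f_\A}{G}-\frac14,
\]
and
\[
U=\frac{h_\A}{NL}-\frac14,\quad V=\frac{h'_\A}{NL}-\frac14,\quad Z(r)=V-rU.
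\]
Then $\widehat p=\frac34(1-V/U)$. Hence $|\widehat p-p|\le\epsilon p$ says that the zero $V/U$ of $Z$ lies in $[\alpha-\eta,\alpha+\eta]$.

A channel of rate $q$ multiplies the quantity $\Pr(\text{letter}=\A)-\frac14$ by $1-4q/3$, and each letter of a read comes from a uniform position. Therefore
\begin{equation}\label{eq:means}
\begin{aligned}
\E[Z(r)\mid y]&=\beta\big(f'_\A/G-\tfrac14\big)-r\beta d,\\
\E Z(r)&=(\alpha-r)\beta d.
\end{aligned}
\end{equation}

\section{Performance Analysis}\label{sec:analysis}
\subsection{A concentration bound for the estimator in \eqref{eq:phat}}
\begin{theorem}\label{thm:main}
Let $m=\eta\beta|d|$ and $\sigma^2=\dfrac{\beta^2}{G}+\dfrac{1+(\alpha+\eta)^2}{N}$. Then
\[
\Pr(|\widehat p-p|\le\epsilon p)\ge1-2e^{-2m^2/\sigma^2}.
\]
\end{theorem}

\begin{proof}
We may assume $m>0$. By \eqref{eq:means}, the two variables $Z(\alpha\pm\eta)$ have means $m$ and $-m$, in some order. If each has the strict sign of its mean, then $U\ne0$ and the zero of $Z$ lies between $\alpha-\eta$ and $\alpha+\eta$, as required.

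Fix $r=\alpha\pm\eta$ and write $Z=Z(r)$. Given $y$, the variable $Z$ is a sum of $2N$ independent terms, one per read. Of these, $N$ lie in intervals of length $1/N$ and $N$ in intervals of length $|r|/N$. By \eqref{eq:means}, $\E[Z\mid y]$ is a sum of $G$ independent terms, one per site, lying in intervals of length $\beta/G$. Hoeffding's lemma, applied to the reads and then to the sites, gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2(1+r^2)/(8N)}\,\E e^{\lambda(\E[Z\mid y]-\E Z)}\le e^{\lambda^2\sigma^2/8}.
\end{equation}
By Markov's inequality with $\lambda=\pm4m/\sigma^2$, the probability that $Z$ lacks the sign of its mean is at most $e^{-2m^2/\sigma^2}$. Adding over the two values of $r$ finishes the proof.
\end{proof}

\subsection{The bound in the form of \cite{RK}}
From now on, let $\rho=\sqrt{N/G}$ and $C=\min(C_1,C_2,C_3)$.

\begin{theorem}\label{thm:RK}
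Assume \eqref{eq:hyp}, with either
\begin{enumerate}
\item[(a)] $\kappa=\sqrt2$, or
\item[(b)] $\kappa=1$ and $N\ge\alpha^4G/4$.
\end{enumerate}
Then $\Pr(|\widehat p-p|\le\epsilon p)\ge1-2e^{-C}$, and so \eqref{eq:concl} holds. The same is true whenever $\kappa^2+2\kappa\rho\ge1+\alpha^2$.
\end{theorem}

\begin{proof}
The last condition covers both (a) and (b), and it gives
\[
N\sigma^2\le\rho^2+1+\alpha^2+2\alpha\eta+\eta^2\le(\rho+\kappa+\eta)^2.
\]
The final term of \eqref{eq:hyp} equals $(1-\beta)|d|$. Moving it to the left and multiplying by $\eta$, we get
\begin{equation}\label{eq:m}
m\ge(\rho+\kappa+\eta)\sqrt{C/(2N)}.
\end{equation}
Thus $2m^2/\sigma^2\ge C$, and Theorem~\ref{thm:main} applies.
\end{proof}

The example in \cite{RK} has $G=10^7$, $N=10^6$, $p=0.2$, $s=0.03$ and $\epsilon=0.1$, so it falls under (b). For a failure probability of $10^{-3}$, the requirement stated there is $|d|\ge0.112$. By Theorem~\ref{thm:main}, $|d|\ge0.099$ is enough.

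\section{Counterexamples and Sharpness}\label{sec:sharp}
\subsection{The gap in the original argument}
For $U\neq0$, the event $|\widehat p-p|\le\epsilon p$ is
\[
|V-\alpha U|\le\eta|U|.
\]
The first display in the proof of \cite[Theorem~1]{RK} equates it with
\begin{equation}\label{eq:other}
|V-\E V|\le\eta|U|.
\end{equation}
This replaces $\alpha U$ by its mean, so the sampling noise in the reads of $x$ is dropped from the numerator. Restoring that noise can nearly double the variance.

What the rest of that argument bounds is the probability of \eqref{eq:other}. Our proof recovers this bound too, for all parameters and with $\kappa=1$. Apply it to $Z(r)-\E V$ at $r=\pm\eta$. The means are again $\pm m$, and $\sigma^2$ becomes $\beta^2/G+(1+\eta^2)/N\le(\rho+1+\eta)^2/N$. By \eqref{eq:m}, the event \eqref{eq:other} has probability at least $1-2e^{-C}$.

\subsection{The exact threshold}
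\begin{theorem}\label{thm:sharp}
Fix $L\ge1$, $\kappa\ge1$ and a rational value $\rho^2>0$ of $N/G$. Then \eqref{eq:hyp} implies \eqref{eq:concl} for all choices of $G,x,p,s,\epsilon,C_1,C_2,C_3$ if and only if
\[
\kappa+\rho\ge\sqrt2.
\]
In particular, the printed statement ($\kappa=1$) is valid exactly for $N/G\ge3-2\sqrt2\approx0.172$, and no $\kappa<\sqrt2$ works for every $N/G$.
\end{theorem}

\begin{proof}[Proof of necessity]
Suppose $\kappa+\rho<\sqrt2$. Fix $p$ so small that $\gamma:=(\kappa+\rho)/\alpha<\sqrt2$. The standard normal upper tail $Q$ satisfies $\ln Q(z)\sim-z^2/2$ as $z\to\infty$, so we can fix $C$ with
\begin{equation}\label{eq:Q}
2Q(\gamma\sqrt C)>6e^{-C}.
\end{equation}
Take $C_1=C_2=C_3=C$, $s=0$ and $x=\A^{G/2}\mathrm T^{G/2}$, so that $\beta=1$ and $d=1/4$. Let $G\to\infty$ through even values for which $N=\rho^2G$ is an integer. For large $G$, choose $\epsilon>0$ to give equality in \eqref{eq:hyp}, that is,
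\[
\eta/4=(\rho+\kappa+\eta)\sqrt{C/(2N)}.
\]
Since $U\to1/4$ in probability,
\begin{equation}\label{eq:t0}
\sqrt N\,\eta|U|\to t_0:=(\kappa+\rho)\sqrt{C/2}\quad\text{in probability.}
\end{equation}

Consider a string whose two halves have $\A$-fractions $a_1$ and $a_2$. Given that a read starts in half $j$, its expected $\A$-fraction is $a_j+O(L/G)$. By the law of total variance, the $\A$-fraction of a read therefore has variance at least $(a_1-a_2)^2/4-O(L/G)$. For $x$ we have $a_1-a_2=1$. For $y$ we have $a_1-a_2\to(1-p)-p/3=\alpha$ in probability. Hence, for $y$ in a set of probability tending to one,
\[
\operatorname{Var}\big(\sqrt N Z(\alpha)\mid y\big)\ge\frac{\alpha^2}{4}+\alpha^2\cdot\frac14-o(1)=\frac{\alpha^2}{2}-o(1).
\]

Given $y$, the variable $\sqrt NZ(\alpha)$ is a sum of independent terms, each within $N^{-1/2}$ of its mean. The Berry--Esseen inequality thus applies uniformly over that set of $y$. Among normal laws of a given variance, the centered one gives the most mass to $[-t,t]$. So for each fixed $t>0$,
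\[
\liminf_{G\to\infty}\Pr\big(\sqrt N|Z(\alpha)|>t\big)\ge2Q(\sqrt2\,t/\alpha).
\]
The estimator fails whenever $|Z(\alpha)|>\eta|U|$. Using \eqref{eq:t0} and letting $t\downarrow t_0$, we find that its failure probability has limit inferior at least $2Q(\sqrt2\,t_0/\alpha)=2Q(\gamma\sqrt C)$. By \eqref{eq:Q}, the conclusion \eqref{eq:concl} is false for all large $G$.
\end{proof}

For a numerical instance, take $\kappa=1$, $L=1000$ and coverage $NL/G=30$. These are the default read length and coverage in the simulations of \cite{RK}. With $p=0.01$ we have $\gamma<1.2$. For $C=25$ and large $G$, the failure probability in the construction above exceeds $2Q(6)>10^{-9}$, whereas \eqref{eq:concl} allows only $6e^{-25}<10^{-10}$.

\begin{proof}[Proof of sufficiency]
Suppose that $\kappa+\rho\ge\sqrt2$ and that \eqref{eq:hyp} holds. By Theorem~\ref{thm:RK} we may assume $\kappa^2+2\kappa\rho<1+\alpha^2$, which forces $\rho<\alpha^2/2$. Put $\tau^2=(\sqrt2+\eta)^2/N$. By \eqref{eq:m}, $2m^2/\tau^2\ge C$. So it suffices to repeat the proof of Theorem~\ref{thm:main} with $\tau$ in place of $\sigma$, for which we need \eqref{eq:mgf} only at $\lambda=\pm4m/\tau^2$.

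We treat the sites by the usual Bernstein-type estimate. Let $\theta=\lambda\beta/G$. Since $m\le3\eta/4$ and $\rho<1/2$,
\[
|\theta|\le\frac{3\eta\rho^2}{(\sqrt2+\eta)^2}\le1.
\]
The indicator $Y_i$ of the event $y_i=\A$ has variance at most $p$. As $e^u\le1+u+u^2$ for $|u|\le1$, we get $\E e^{\theta(Y_i-\E Y_i)}\le e^{p\theta^2}$. Multiplying over the sites gives
\[
\E e^{\lambda(\E[Z\mid y]-\E Z)}\le e^{p\lambda^2/G}.
\]
Thus \eqref{eq:mgf} holds with $8p/G$ in place of the term $\beta^2/G$ of $\sigma^2$. Finally,
\[
8p\rho^2=6(1-\alpha)\rho^2\le\tfrac32\alpha^4(1-\alpha)\le1-\alpha^2,
\]
and therefore
\[
\frac{8p}{G}+\frac{1+(\alpha+\eta)^2}{N}\le\frac{2+2\alpha\eta+\eta^2}{N}\le\tau^2.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}
The single-nucleotide estimator can be analyzed by one sign test and one exponential moment bound. This yields the guarantee of \cite{RK} with a stronger conclusion, after a correction by a factor of $\sqrt2$ that cannot be reduced in general. No correction is needed when $N/G\ge3-2\sqrt2$.

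Our counterexamples use a string whose composition varies sharply from one read to another. For strings of more uniform composition, a bound in terms of the variance of a read should be much smaller. We have not addressed the large-$k$ estimators of \cite{RK}.

\end{document}
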